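# SPIN-AXIS GEOMETRY AND THE EXCITATION PRODUCED BY SMALL REACTION WHEEL FAULTS UNDER ADAPTIVE PSEUDO-INVERSE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral concurrent learning recovers the health of reaction wheels once a matrix of recorded data is sufficiently positive definite. We ask how much of this excitation a fault produces when torque is allocated by the pseudo-inverse of the estimated array. The model is noise-free, tracking is exact when the fault occurs, and saturation and parameter projection are inactive. For a small degradation of size $\epsilon$ and a generic maneuver, we find the exact order of every eigenvalue of the data matrix before learning is activated. The smallest has order $\epsilon^{2k}$ for an explicit integer $k$, which for a scalar adaptation gain is given by the Hilbert function of the spin axes. A pyramid of $N\ge5$ wheels then has $k=\lceil (N-5)/4\rceil$. With a scalar gain, bounded references and a data stack of fixed size, small faults never activate learning if $k\ge1$. Under persistently exciting maneuvers the estimates converge instead to the point of a toric variety nearest the true health, which can implicate healthy wheels.

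## Introduction

A redundant array of Reaction Wheels (RW) lets a spacecraft keep its pointing after one wheel degrades. The same redundancy makes that wheel harder to find, since many combinations of wheel torques act identically on the body. What can be learned about each wheel therefore depends on how the controller distributes torque.

Concurrent learning [1] and Integral Concurrent Learning (ICL) [2] obtain parameter convergence from stored data that satisfy a Finite Excitation (FE) condition. In Reference [3], Riano-Rios, Nehma and Tiwari combine ICL with pseudo-inverse allocation to track an attitude while estimating RW health. They assume FE, and their simulations switch the ICL term on when the smallest eigenvalue of the data matrix reaches a threshold. Reference [4] tests that controller on four-wheel hardware. Reference [5] identifies the allocation map of a multirotor with ICL and a pseudo-inverse. It assumes an informative history for parameter convergence, and reports successful simulations without added null-space excitation.

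A fixed allocation is known to correlate the actuator commands and obstruct identification. Reference [6] addresses this by injecting null-space signals, and Reference [7] changes the allocation to make faults isolable. In Reference [3], however, the allocation varies only because the estimate varies, and after exact tracking the estimate varies only because of the fault. The fault must then supply part of the excitation needed to identify it. To our knowledge, the amount it supplies has not been determined.

Several ideas used below have precedents. The limits of adaptive estimates without excitation are studied geometrically in References [8–10], and Reference [11] characterizes such limits as nearest interpolating parameters. Multiplicative updates that confine the logarithm of the weights to an affine space are familiar from exponentiated gradient methods [12]. Eigenvalues grouped by polynomial degree occur for flat kernel matrices (see Reference [13] and the work cited there), and our upper bounds use a similar scaling argument. Our lower bounds concern data generated by a feedback loop, and use Lie brackets in the manner of Reference [14].

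This paper analyzes the controller of Reference [3] for a fault occurring during exact tracking, without noise, saturation or active projection. The main result gives the order in the fault size of each eigenvalue of the data matrix before ICL is activated. It covers every array with nonparallel axes that tolerates the loss of one wheel, and every positive definite adaptation gain. The orders are attained on generic maneuvers unless the fault has no effect on the motion. For diagonal gains we deduce the order of the smallest fault that activates ICL. For scalar gains we identify the limiting estimate under persistently exciting maneuvers when ICL stays off, and bound the learning time from below when ICL is always on. The six-wheel array of Reference [3] is subject to these limitations because its axes lie on a cone.

The next two sections give the model and the controller. The analysis follows, and is then applied to specific arrays.

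## Spacecraft Attitude Dynamics

### Equations of Motion

Consider a rigid spacecraft with inertia matrix $J\succ0$ and $N$ wheels of inertia $J_{RW}$. The unit spin axes $s_1,\dots,s_N$ are the columns of $G\in\mathbb R^{3\times N}$. The motion obeys

$$J\dot\omega=-\omega\times H+G\Phi u,\qquad H=J\omega+J_{RW}G\Omega,\qquad J_{RW}\dot\Omega=-\Phi u, \tag{1}$$

where $\omega\in\mathbb R^3$ is the body rate, $\Omega\in\mathbb R^N$ contains the wheel speeds, $u\in\mathbb R^N$ contains the commanded torques, and $\Phi=\operatorname{diag}(\theta)$ contains the unknown health factors. Reference [3] writes the wheel equation with the commanded torque. We use the delivered torque, so that $\dot H=-\omega\times H$ and $\|H\|$ is constant.

**Assumption 1.** The vector $\theta$ is constant for $t\ge0$, the state is measured exactly, and the wheels do not saturate.

**Assumption 2.** No two spin axes are parallel, and any $N-1$ of them span $\mathbb R^3$.

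Let $\omega_d$ be the desired rate and $H_d$ the total momentum expressed in the desired frame. Exact tracking requires the torque $\tau$ given by

$$\tau=J\dot\omega_d+\omega_d\times H_d,\qquad \dot H_d=-\omega_d\times H_d. \tag{2}$$

For a given initial state, each continuous $\tau$ determines one reference. We call $\tau$ the *maneuver*.

## Controller and Excitation Structure

### Controller

Let $\sigma_e$ be the attitude error in Modified Rodrigues Parameters, $\tilde R$ the corresponding rotation matrix, and $\tilde\omega=\omega-\tilde R\omega_d$. Then $\dot\sigma_e=\frac14B\tilde\omega$ with $B=(1-\sigma_e^T\sigma_e)I_3+2\sigma_e^\times+2\sigma_e\sigma_e^T$. With $r=\dot\sigma_e+\alpha\sigma_e$, the controller of Reference [3] is

$$\begin{aligned}u_d&=\omega\times H+J\tilde R\dot\omega_d-J\tilde\omega^\times\tilde R\omega_d-JB^{-1}\big[\dot B\tilde\omega+4\alpha\dot\sigma_e+4Kr+4\beta\sigma_e\big],\\ u&=\big(G\operatorname{diag}(\hat\theta)\big)^\dagger u_d,\end{aligned} \tag{3}$$

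where $\alpha$ and $K$ are symmetric positive definite, $\beta>0$, and $\hat\theta$ is the health estimate. Put $Y=G\operatorname{diag}(u)$ and $\tilde\theta=\theta-\hat\theta$. The data matrix is

$$S=\sum_{i}\mathcal Y_i^T\mathcal Y_i,\qquad \mathcal Y_i=\int_{t_i-\Delta t}^{t_i}Y\,dt, \tag{4}$$

where the sum runs over a stack of at most $N_s$ past windows of fixed length $\Delta t$. The closed loop is

$$\dot\sigma_e=r-\alpha\sigma_e,\qquad \dot r=-Kr-\beta\sigma_e+\tfrac14BJ^{-1}Y\tilde\theta, \tag{5}$$

$$\dot{\hat\theta}=\Gamma Y^Tw+\kappa\Gamma S\tilde\theta,\qquad w=\tfrac14J^{-1}B^Tr. \tag{6}$$

Here $\Gamma$ is symmetric positive definite and $\kappa\ge0$ is the ICL gain. The product $S\tilde\theta$ is computed from measurements by integrating Eq. (1).

We call the system with $\kappa=0$ the *gradient loop*. The *gated controller* runs the gradient loop until the FE condition $\lambda_{\min}(S)\ge\bar\lambda$ holds, and then sets $\kappa>0$. For either value of $\kappa$, the Lyapunov function of Reference [3] satisfies

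$$\begin{aligned}V&=\tfrac12r^Tr+\tfrac\beta2\sigma_e^T\sigma_e+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta,\\ \dot V&=-r^TKr-\beta\sigma_e^T\alpha\sigma_e-\kappa\tilde\theta^TS\tilde\theta.\end{aligned} \tag{7}$$

**Assumption 3.** At $t=0$ the stack is empty, $\sigma_e=r=0$, and $\hat\theta=a$, where $a$ has positive entries. The true health is $\theta=a+\epsilon f$ with $\|f\|=1$ and $\epsilon>0$. The parameter projection of Reference [3], omitted from Eq. (6), is inactive.

Thus a fault of size $\epsilon$ and direction $f$ strikes a spacecraft whose previous health $a$ was known. By Eq. (7), the projection is inactive for small $\epsilon$ whenever $a$ is interior to the region where it does not act.

### Excitation Subspaces

Write $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones. The product of two subspaces means the span of the products of their elements. Scalar functions act on vectors entrywise. Define

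$$M(x)=\sum_{i=1}^Nx_is_is_i^T,\qquad q(v,w)=(G^Tv)\circ(G^Tw),\qquad \mathcal Q=\operatorname{span}\{q(v,w):v,w\in\mathbb R^3\}.$$

The space $\mathcal Q\subset\mathbb R^N$ consists of the values of quadratic forms on the axes, and it contains $\mathbf 1$. Since $w^TM(x)v=x^Tq(v,w)$, we have $\ker M=\mathcal Q^\perp$.

For positive $\hat\theta$, set $v=M(\hat\theta\circ\hat\theta)^{-1}u_d$. The allocation in Eq. (3) is then $u=\hat\theta\circ G^Tv$, so that

$$Yz=M(\hat\theta\circ z)v\quad(z\in\mathbb R^N),\qquad Y^Tw=\hat\theta\circ q(v,w). \tag{8}$$

A constant estimate therefore gives $\operatorname{rank}S\le\dim\mathcal Q\le6$ on every maneuver. To describe the directions gained when the estimate moves, define

$$U_0=a\circ\mathcal Q,\qquad U_j=\mathcal Q\circ\Gamma U_{j-1},\qquad W_j=U_0+\dots+U_j,\qquad h_j=\dim W_j, \tag{9}$$

with $W_{-1}=\{0\}$ and $h_{-1}=0$.

These spaces grow strictly until they fill $\mathbb R^N$. Indeed, if $W_{j+1}=W_j=W$, then $\mathcal Q\circ\Gamma W\subset W$. Because $\mathbf 1\in\mathcal Q$, this gives $\Gamma W=W$ and hence $\mathcal Q\circ W\subset W$. The vector $(1-(s_i^Ts_l)^2)_i\in\mathcal Q$ vanishes only in entry $l$. Multiplying $a\in W$ by $N-1$ of these vectors produces a nonzero multiple of any coordinate vector, so $W=\mathbb R^N$.

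The *depth* $k$ is the least $j$ with $h_j=N$. Let $P_j$ be the orthogonal projection onto $W_j\cap W_{j-1}^\perp$. For $1\le m\le N$, let $j(m)$ be the index with $h_{j(m)-1}<m\le h_{j(m)}$. The eigenvalues of $S$ are written $\lambda_1\ge\dots\ge\lambda_N$.

A fault is *visible* if $M(a\circ f)\ne0$. Every pure degradation, meaning $f_i\le0$ for all $i$, is visible because $\operatorname{tr}M(a\circ f)=a^Tf<0$.

## Excitation and Convergence Analysis

The analysis has four theorems. The first gives the spectrum of $S$ on a finite horizon, and the second bounds it for all time. The third finds the limit of the estimate when ICL stays off, and the fourth treats ICL without a gate.

**Theorem 1.** *Under Assumptions 1–3, consider the gradient loop with any symmetric $\Gamma\succ0$. Fix $f$, and let $S$ be formed from $N_s\ge N$ fixed nonoverlapping windows in $[0,T]$.*

*(a) For every maneuver, $\lambda_m=O(\epsilon^{2j(m)})$ as $\epsilon\to0$.*

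*(b) If the fault is visible, there is an open dense set of maneuvers in $C([0,T];\mathbb R^3)$ for each of which there are $c_1,c_2,\epsilon_0>0$ such that*

$$c_1\epsilon^{2j(m)}\le\lambda_m\le c_2\epsilon^{2j(m)},\qquad 1\le m\le N,\quad 0<\epsilon\le\epsilon_0. \tag{10}$$

*In particular, $\lambda_{\min}(S)$ is positive and has exact order $\epsilon^{2k}$.*

*(c) If the fault is not visible, then $\hat\theta\equiv a$ and $\operatorname{rank}S\le h_0<N$ for every maneuver and every $\epsilon$.*

**Proof.** If $M(a\circ f)=0$, then $f\perp W_0$, and Eq. (8) shows that $\sigma_e=r=0$, $\hat\theta=a$ solves the closed loop. The matrix $Y$ then vanishes on $W_0^\perp$. This proves (c). The rest of the proof has five steps.

*Step 1: the rescaled data matrix.* At $\epsilon=0$ tracking is exact and $v=\bar v:=M(a\circ a)^{-1}\tau$. Choosing the maneuver is thus the same as choosing $\bar v$. Smooth dependence on $\epsilon$ gives, uniformly on $[0,T]$,

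$$(\sigma_e,r)=\epsilon e+O(\epsilon^2),\qquad v=\bar v+O(\epsilon),\qquad w=\epsilon Ce+O(\epsilon^2),$$

where $e(t)\in\mathbb R^6$ and $C=[\,0\;\;\tfrac14J^{-1}]$.

By Eq. (8), $\dot{\hat\theta}=\Gamma(\hat\theta\circ q(v,w))$. Its Peano–Baker series is $\hat\theta=\sum_{l\ge0}\xi_l$, where

$$\xi_0=a,\qquad \xi_l(t)=\int_0^t\Gamma\big(\xi_{l-1}\circ q(v,w)\big)\,dt'.$$

Induction gives $\xi_l\circ\mathcal Q\subset U_l$ and $\|\xi_l\|\le\|a\|(c\epsilon)^l/l!$ for a constant $c$. It also gives $\xi_l=\epsilon^lx_l+O(\epsilon^{l+1})$, where $x_0=a$ and, from zero initial values,

$$\dot e=Ae+C^TX\bar v,\qquad \dot x_l=\Gamma\big(x_{l-1}\circ q(\bar v,Ce)\big),\quad 1\le l\le k+1. \tag{11}$$

The equation for $e$ is the linearization of Eq. (5), with

$$X=M\big(a\circ(f-x_1)\big),\qquad A=\begin{bmatrix}-\alpha&I_3\\-\beta I_3&-K\end{bmatrix}.$$

The first two terms of $V$ show that $A$ is Hurwitz.

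If $z$ is in the range of $P_j$, then $M(\xi_l\circ z)=0$ for $l<j$. Hence $Yz=\epsilon^jM(x_j\circ z)\bar v+O(\epsilon^{j+1})$. With $E_\epsilon=\sum_{j=0}^k\epsilon^jP_j$, it follows for every $z\in\mathbb R^N$ that

$$YE_\epsilon^{-1}z\longrightarrow F_z\bar v,\qquad F_z:=\sum_{j=0}^kM(x_j\circ P_jz).$$

Consequently $E_\epsilon^{-1}SE_\epsilon^{-1}$ converges to the matrix $\bar S$ defined by

$$z^T\bar Sz=\sum_i\Big\|\int_{t_i-\Delta t}^{t_i}F_z\bar v\,dt\Big\|^2. \tag{12}$$

Thus $S\preceq c_2E_\epsilon^2$ for small $\epsilon$, which proves (a). If $\bar S\succ0$, then also $S\succeq c_1E_\epsilon^2$, which gives Eq. (10). It remains to show that $\bar S\succ0$ for generic $\bar v$.

*Step 2: polynomial relations among reachable states.* Regard Eq. (11) as a control system with input $\bar v$ and state $(e,x)$, where $x=(x_1,\dots,x_{k+1})$. Solutions exist for all time, since the equations for $(e,x_1)$ are affine and the others are successive integrations. Start from any state with $X\ne0$. Let $\mathcal I$ be the ideal of real polynomials that vanish at all states reachable with piecewise constant inputs, and let $\mathcal Z$ be its real zero set.

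The ideal $\mathcal I$ is prime. To see this, take $p_1,p_2\notin\mathcal I$, choose for each an input sequence that makes it nonzero, and concatenate the sequences. At the final state, both polynomials are analytic functions of the durations of the pieces. Neither vanishes identically, as one sees by giving the other sequence zero duration. Their product is therefore nonzero for some positive durations.

For a constant input $v$, write the vector field as $\mathcal F+\mathcal U_v+\mathcal V_v$, where

$$\mathcal F=(Ae)\cdot\partial_e,\qquad \mathcal U_v=(C^TXv)\cdot\partial_e,$$

and $\mathcal V_v$ is the $x$-component, which is linear in $e$. Differentiation along trajectories shows that $\mathcal F$ and $\mathcal U_v+\mathcal V_v$ map $\mathcal I$ into itself. So do their iterated commutators. For a vector $g(x)$ and a matrix $L(x)$,

$$[\mathcal F,\,g\cdot\partial_e]=-(Ag)\cdot\partial_e,\qquad [\mathcal F,\,(Le)\cdot\partial_x]=(LAe)\cdot\partial_x.$$

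Since $A$ and $-A$ have no common eigenvalue, some real polynomial $\pi$ satisfies $\pi(-A)=I_6$ and $\pi(A)=0$. Then $\pi(\operatorname{ad}_{\mathcal F})(\mathcal U_v+\mathcal V_v)=\mathcal U_v$. Hence $\mathcal U_v$ and $\mathcal V_v$ each preserve $\mathcal I$.

The flows of these two fields are polynomial in time, so by Taylor's formula they preserve $\mathcal Z$ for all real times $s$. They act on the pair $(Ce,X)$ by

$$(w,X)\mapsto(w+sDXv,\;X),\qquad (w,X)\mapsto(w,\;X-s\mathcal A(v,w)), \tag{13}$$

respectively. Here $D=CC^T\succ0$ and

$$\mathcal A(v,w)=M\big(\Lambda q(v,w)\big),\qquad \Lambda=\operatorname{diag}(a)\,\Gamma\operatorname{diag}(a)\succ0.$$

*Step 3: $\det X\notin\mathcal I$.* Suppose otherwise. The largest rank $\rho$ of $X$ on $\mathcal Z$ is then 1 or 2. Fix a point attaining it, and let $w=DXv'\ne0$. Follow $\mathcal U_{v'}$ for time $s$, then $\mathcal V_v$ for time $-1/s$, and let $s\to\infty$. Equation (13) gives

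$$\operatorname{rank}(X+Z)\le\rho\quad\text{for all }Z\in\mathcal E_w:=\{\mathcal A(v,w):v\in\mathbb R^3\}. \tag{14}$$

Scaling $Z$ shows that also $\operatorname{rank}Z\le\rho$.

We have $v^T\mathcal A(v,w)w=q(v,w)^T\Lambda q(v,w)$. Thus $\mathcal A(v,w)w=0$ forces $v$ to be orthogonal to every axis outside the plane $w^\perp$. By Assumption 2 there are at least two such axes, so $\dim\mathcal E_w\ge2$. A two-dimensional space of symmetric matrices contains one of rank at least two. Hence $\rho=2$.

Call $w$ *regular* if $w^\perp$ contains at most one axis. All but finitely many directions are regular. For regular $w$ the other axes span $\mathbb R^3$, so $v\mapsto\mathcal A(v,w)w$ is invertible.

Choose orthonormal coordinates in which

$$X=\begin{bmatrix}X_1&0\\0&0\end{bmatrix},\qquad Z=\begin{bmatrix}Z_1&y\\y^T&y_0\end{bmatrix},$$

with $X_1\in\mathbb R^{2\times2}$ invertible. Let $y_\perp$ be $y$ rotated by a right angle. By Eq. (14), for all $s$,

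$$0=\det(X+sZ)=sy_0\det(X_1+sZ_1)-s^2y_\perp^T(X_1+sZ_1)y_\perp.$$

Therefore $y_0=0$ and $y_\perp^TX_1y_\perp=y_\perp^TZ_1y_\perp=0$.

For regular $w$, the vectors $Zw$ fill $\mathbb R^3$, so $y$ does not vanish identically on $\mathcal E_w$. The vectors $y_\perp$ then form a nonzero subspace on which the quadratic form $X_1$ vanishes. This subspace is a line $\ell$, and there are at most two such lines. Every $Z\in\mathcal E_w$ with $y\ne0$ vanishes as a bilinear form on the plane $\Pi=\ell\oplus\ker X$. By density, every $Z\in\mathcal E_w$ does.

The plane $D\operatorname{im}X$ contains infinitely many regular directions, so two independent ones, $w_1$ and $w_2$, have the same $\Pi$. Complete them to a basis with $w_3$. Since $\mathcal A$ is bilinear and symmetric,

$$M(\Lambda\mathcal Q)=\mathcal E_{w_1}+\mathcal E_{w_2}+\mathbb R\,\mathcal A(w_3,w_3).$$

The restrictions of these forms to $\Pi$ span at most one dimension. But $\Lambda\mathcal Q\oplus\mathcal Q^\perp=\mathbb R^N$, so $M(\Lambda\mathcal Q)$ contains every $s_is_i^T$. The projections of the axes span $\Pi$, so the restrictions span at least two dimensions. This is a contradiction.

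*Step 4: for $z\ne0$, some entry of $F_z$ is not in $\mathcal I$.* We prove the following by induction on $n\le k$, for arbitrary $z_0,\dots,z_n\in\mathbb R^N$:

$$\text{if all entries of }\sum_{j=0}^nM(x_j\circ z_j)\text{ lie in }\mathcal I,\text{ then }z_n\perp U_n. \tag{15}$$

For $n=0$ the hypothesis says $M(a\circ z_0)=0$, which means $z_0\perp U_0$. For $n\ge1$, fix $q_0\in\mathcal Q$. The polynomial $p=\sum_jx_j^T(q_0\circ z_j)$ is a linear combination of the entries, so $p\in\mathcal I$. Direct differentiation gives

$$\mathcal U_{v'}\mathcal V_v\,p=v^TF'DXv',\qquad F'=\sum_{j=0}^{n-1}M\big(x_j\circ\Gamma(q_0\circ z_{j+1})\big).$$

Hence the entries of $F'DX$ lie in $\mathcal I$. Multiplying on the right by $\operatorname{adj}(X)D^{-1}$ shows the same for $(\det X)F'$. By primality and Step 3, the entries of $F'$ lie in $\mathcal I$.

The induction hypothesis now gives $\Gamma(q_0\circ z_n)\perp U_{n-1}$. Since $q_0$ is arbitrary, $z_n\perp U_n$, which proves Eq. (15). If all entries of $F_z$ were in $\mathcal I$, the last nonzero component $P_nz\in W_n$ would be orthogonal to $W_{n-1}+U_n=W_n$. This is impossible.

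*Step 5: choice of the maneuver.* Given $z\ne0$ and a starting state with $X\ne0$, some piecewise constant input satisfies

$$\int_0^{\Delta t}F_z\bar v\,dt\ne0,\qquad X(\Delta t)\ne0. \tag{16}$$

Suppose the integral always vanished. Steer for a time less than $\Delta t$, apply a constant $v$ for a time $s$, and then apply zero. Differentiating at $s=0$ gives $F_zv=0$. Thus $F_z$ vanishes at every state reached before $\Delta t$. By analyticity in the durations it vanishes at all reachable states, contrary to Step 4.

Now multiply an input with nonzero integral by a scalar. Both quantities in Eq. (16) are analytic in that scalar. The first is nonzero at 1 and the second at 0, so some value makes both nonzero.

A visible fault has $X(0)\ne0$. Use zero input between windows, which leaves $X$ unchanged. On each window, apply Eq. (16) to a nonzero $z$ annihilated by all earlier window integrals, if one remains. After at most $N$ windows none remains, and $\bar S\succ0$.

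The function $\det\bar S$ is continuous in $\bar v$ for the $L^1$ norm, so it is positive at some continuous input $\bar v_*$. For any continuous $\bar v$, it is analytic and not identically zero on the line $\bar v+s(\bar v_*-\bar v)$. The set where it is positive is therefore open and dense. ∎

By part (b), the motion of the estimate makes $S$ nonsingular for any number of wheels, without a probing signal. The next theorem shows that, for diagonal gains, a longer mission cannot improve the order of this excitation.

**Theorem 2.** *Under Assumptions 1–3, consider the gradient loop with $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$.*

*(a) For every $b$ with $\sum_ib_is_is_i^T=0$, the product $\prod_i\hat\theta_i^{\,b_i/\gamma_i}$ is constant in time.*

*(b) If $|u_i|\le\bar u$ and $|\ln(\hat\theta_i/a_i)|\le\delta$ on the stored windows, then with $j=j(m)$,*

$$\lambda_m\le N_s\Big(\|G\|\,\bar u\,\Delta t\,\exp(\delta)\,\frac{\delta^j}{j!}\Big)^2. \tag{17}$$

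*(c) If $\omega_d$ and $\dot\omega_d$ are bounded on $[0,\infty)$, there are $c_3,\epsilon_1>0$ such that $\lambda_{\min}(S(t))\le c_3\epsilon^{2k}$ for all $t\ge0$, all $\epsilon\le\epsilon_1$, all $f$, and every rule for selecting the $N_s$ windows.*

**Proof.** By Eq. (8), $\dot{\hat\theta}_i=\gamma_i\hat\theta_iq_i(v,w)$. The estimates therefore stay positive, and $y=\ln(\hat\theta/a)$ satisfies $\dot y=\Gamma q(v,w)$. Hence

$$\hat\theta(t)\in a\circ\exp(\Gamma\mathcal Q). \tag{18}$$

If $M(b)=0$, then $b^T\Gamma^{-1}y=0$, which is (a).

For $j=0$, part (b) follows from $\|Y\|\le\|G\|\bar u$. Let $j\ge1$ and $z\perp W_{j-1}$. Since $\Gamma$ is diagonal, $a\circ y^l\circ\mathcal Q\subset U_l$, so $M(a\circ y^l\circ z)=0$ for $l<j$. Removing these terms from the series for $\hat\theta=a\circ\exp y$ in Eq. (8) gives

$$Yz=Y\big(\varrho(y)\circ z\big),\qquad \varrho(s)=1-\exp(-s)\sum_{l<j}\frac{s^l}{l!}=\int_0^s\frac{\exp(-t)\,t^{j-1}}{(j-1)!}\,dt.$$

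For $|s|\le\delta$ we have $|\varrho(s)|\le\exp(\delta)\delta^j/j!$. The right side of Eq. (17) therefore bounds $z^TSz$ for unit vectors $z\in W_{j-1}^\perp$. This space has dimension at least $N-m+1$, and the Courant–Fischer theorem gives (b).

Finally, $V(t)\le V(0)=O(\epsilon^2)$ by Eq. (7). Thus $\sigma_e$, $r$ and $\hat\theta-a$ are $O(\epsilon)$ uniformly in $t$ and $f$. Since $\|H\|$ is constant, Eq. (3) bounds $u$ uniformly for small $\epsilon$. Part (b) with $\delta=O(\epsilon)$ proves (c). ∎

For $k\ge1$ and diagonal $\Gamma$, these results give the order of the smallest fault that opens the gate. On a bounded reference, the gated controller never activates ICL if

$$\epsilon<\min\big\{\epsilon_1,(\bar\lambda/c_3)^{1/(2k)}\big\}. \tag{19}$$

In the setting of Theorem 1(b), it activates ICL by time $T$ if $(\bar\lambda/c_1)^{1/(2k)}\le\epsilon\le\epsilon_0$. The exponent $1/(2k)$ is therefore sharp as $\bar\lambda\to0$. We next find what the controller reports when the gate stays closed.

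**Theorem 3.** *Under Assumptions 1–3, consider the gradient loop with $\Gamma=\gamma I_N$ and $\epsilon<\frac13\min_ia_i$. Suppose that $\omega_d$ and $\dot\omega_d$ are bounded and uniformly continuous, and that for some $T_0,\mu_0>0$,*

$$\int_t^{t+T_0}\tau\tau^T\,dt'\succeq\mu_0I_3\qquad\text{for all }t\ge0. \tag{20}$$

*Then $\sigma_e,r\to0$, and $\hat\theta$ converges to the unique point $\theta^*$ of $\mathcal T=a\circ\exp\mathcal Q$ nearest to $\theta$. This point is independent of the maneuver, the inertia and the gains, and*

$$\theta^*=a+\epsilon P_0f+O(\epsilon^2). \tag{21}$$

The set $\mathcal T$ is the positive part of a toric variety, with real exponents allowed.

**Proof.** By Eqs. (7) and (18), $\hat\theta$ stays in $\mathcal K=\{x\in\mathcal T:\|x-\theta\|\le\epsilon\}$. Since $\theta_i\ge a_i-\epsilon>2\epsilon$, every $x\in\mathcal K$ satisfies $x_i\ge\theta_i-\epsilon>\theta_i/2$. Hence $\mathcal K$ is compact, $u$ is bounded, and the solution exists for all time.

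Barbalat's lemma states that a uniformly continuous function with a convergent integral tends to zero [15]. By Eq. (7), $r$ and $\sigma_e$ are square integrable. They and their derivatives are bounded, so both tend to zero. The derivative $\dot r$ is a smooth function of bounded, uniformly continuous signals, so it also tends to zero. Equations (3), (5) and (6) now give

$$Y\tilde\theta\to0,\qquad u_d-\tau\to0,\qquad \dot{\hat\theta}\to0.$$

Put $L=M(\hat\theta\circ\tilde\theta)M(\hat\theta\circ\hat\theta)^{-1}$, so that $Y\tilde\theta=Lu_d$. Then $L\tau\to0$ and $\dot L\to0$. By Eq. (20),

$$\mu_0\|L(t)\|_F^2\le\int_t^{t+T_0}\|L(t)\tau(t')\|^2\,dt'\longrightarrow0.$$

Every limit point $x$ of $\hat\theta$ therefore satisfies

$$x\in\mathcal K,\qquad x\circ(x-\theta)\perp\mathcal Q. \tag{22}$$

If $x$ and $x'$ both satisfy Eq. (22), then $\ln x-\ln x'\in\mathcal Q$, and so

$$\sum_i\big[x_i(x_i-\theta_i)-x_i'(x_i'-\theta_i)\big](\ln x_i-\ln x_i')=0.$$

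Both $s(s-\theta_i)$ and $\ln s$ increase strictly for $s>\theta_i/2$. Each summand is thus positive unless $x_i=x_i'$, and $x=x'$.

Since $a\in\mathcal K$, a point of $\mathcal T$ nearest to $\theta$ exists, and every such point lies in $\mathcal K$. It satisfies Eq. (22), because the tangent space of $\mathcal T$ at $x$ is $x\circ\mathcal Q$. This proves uniqueness and convergence.

Lastly, $\|\theta^*-a\|\le2\epsilon$. Expanding the exponential gives $(I_N-P_0)(\theta^*-a)=O(\epsilon^2)$. Equation (22) gives $M(a\circ(\theta^*-\theta))=O(\epsilon^2)$, and hence $P_0(\theta^*-\theta)=O(\epsilon^2)$. Together these are Eq. (21). ∎

Removing the gate does not give a uniform learning rate either.

**Theorem 4.** *Under Assumptions 1–3, let $\Gamma=\gamma I_N$, let $\kappa>0$ be constant from $t=0$, and let $\omega_d,\dot\omega_d$ be bounded. There is a constant $c_4$ such that, for all $\epsilon<\frac13\min_ia_i$, all $f$, and every rule for selecting the $N_s$ windows,*

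$$\|\tilde\theta(t)\|\ge\epsilon\big(\|f-P_0f\|-c_4\,\epsilon\sqrt t\,\big)\qquad\text{for all }t\ge0. \tag{23}$$

**Proof.** We may assume $f\ne P_0f$. Let $z$ be the unit vector along $f-P_0f$. As before, Eq. (7) gives $\|\hat\theta-a\|\le2\epsilon$ and uniform bounds on $v$ and $B$. Since $M(a\circ z)=0$, we have $Yz=M((\hat\theta-a)\circ z)v=O(\epsilon)$ and $z^TSz=O(\epsilon^2)$, uniformly in time. Equations (6) and (7) give

$$|z^T\dot{\hat\theta}|\le\gamma\|Yz\|\|w\|+\gamma\kappa\sqrt{z^TSz}\,\sqrt{\tilde\theta^TS\tilde\theta}\le c\,\epsilon\sqrt{-\dot V}$$

for a constant $c$. By the Cauchy–Schwarz inequality,

$$|z^T(\hat\theta(t)-a)|\le c\,\epsilon\sqrt{tV(0)}=c\,\epsilon^2\sqrt{t/(2\gamma)}.$$

Since $z^T\tilde\theta(0)=\epsilon\|f-P_0f\|$, Eq. (23) follows. ∎

For $f\notin W_0$, bringing the error below $\frac12\epsilon\|f-P_0f\|$ thus takes a time at least of order $\epsilon^{-2}$. When $k\ge1$, no exponential bound on the error relative to its initial value can have constants independent of the fault.

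## Case Studies

The following cases are worked out analytically.

### Case 1: Scalar Gain

For $\Gamma=\gamma I_N$, the space $U_j$ is $a$ times the space of values on the axes of homogeneous polynomials of degree $2j+2$. These spaces are nested because $\mathbf 1\in\mathcal Q$. Hence $h_j$ is the number of independent conditions that the axes impose on such polynomials. This is the Hilbert function, at degree $2j+2$, of the axes viewed as points of the projective plane.

For generic axes, $h_j=\min\{N,(j+2)(2j+3)\}$. To see this, choose each axis off the zero set of a nonzero polynomial vanishing on the earlier ones, for as long as one exists. Generic arrays thus have $k=0$ for $N\le6$ and $k=1$ for $7\le N\le15$.

For any gain, $k=0$ exactly when the matrices $s_is_i^T$ are linearly independent. This holds for the four-wheel array of Reference [3]. For six wheels it holds exactly when no quadric cone contains all the axes.

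### Case 2: Pyramids and the Choice of Gain

A pyramid has axes $s_i=(\cos\eta,\ \sin\eta\sin\psi_i,\ \sin\eta\cos\psi_i)^T$, with $0<\eta<\pi/2$ and distinct azimuths $\psi_i$. For $N\ge5$ the dimensions are as follows.

| Choice of gain | $h_j$ | Depth $k$ |
|---|---|---|
| $\Gamma=\gamma I_N$, any $a$ | $\min\{N,\ 4j+5\}$ | $\lceil(N-5)/4\rceil$ |
| Almost every diagonal $\Gamma$, any $a$ | $\min\{N,\ (j+1)(2j+5)\}$ | $\sqrt{N/2}+O(1)$ |
| Almost every pair $(\Gamma,a)$ | $\min\{N,\ 5+5^2+\dots+5^{j+1}\}$ | $\log_5N+O(1)$ |

On the circle of axes, homogeneous polynomials of degree $n$ restrict to the trigonometric polynomials of degree at most $n$. These form a space of dimension $2n+1$ and interpolate arbitrary values at any $2n+1$ azimuths. This proves the first row.

For diagonal $\Gamma$, the space $U_l$ is obtained from its scalar-gain counterpart by multiplying by $\Gamma^l$. Summing the dimensions gives the upper bound in the second row. To attain it, choose disjoint sets $I_0,\dots,I_j$ of wheels with $|I_l|\le4l+5$ and total size equal to that bound. For each $l$, choose $|I_l|$ polynomials of degree $2l+2$ that are independent on $I_l$. In the Laplace expansion of the resulting minor, the monomial $\prod_l\prod_{i\in I_l}\gamma_i^l$ arises from only one partition of the rows, and its coefficient is nonzero. The minor is therefore nonzero for almost every diagonal gain.

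In the third row, the upper bound follows from $\dim U_l\le5^{l+1}$. The relevant minors are polynomials in $a$ and the symmetric matrix $\Gamma$, so one example suffices, and it need not be positive. Take five wheels as roots of a forest, and give each wheel five children, level by level, until the wheels run out. Let $\Gamma$ be the adjacency matrix and $a$ the indicator of the roots. Since $\mathcal Q$ interpolates arbitrary values on any five wheels, induction shows that $W_j$ is the coordinate space of levels $0$ through $j$. This attains the bound.

### Case 3: The Six-Wheel Array of Reference [3]

This array is the pyramid with $\eta=60^\circ$ and azimuths spaced by $60^\circ$. It has $h_0=5$, and hence $k=1$ for every gain. The single relation is $\sum_i(-1)^is_is_i^T=0$. With a scalar gain and $a=\mathbf 1$, the gradient loop maintains

$$\hat\theta_1\hat\theta_3\hat\theta_5=\hat\theta_2\hat\theta_4\hat\theta_6. \tag{24}$$

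The estimate therefore cannot show a fault in just one wheel before ICL is activated.

Under the hypotheses of Theorem 3, Eq. (22) gives

$$\theta_i^*=\tfrac12\Big(\theta_i+\sqrt{\theta_i^2-4(-1)^i\mu}\Big),$$

with $\mu$ fixed by Eq. (24). If only wheel 1 degrades, Eq. (21) becomes

$$\theta^*=\mathbf 1+\tfrac\epsilon6(-5,-1,1,-1,1,-1)^T+O(\epsilon^2).$$

Three healthy wheels are each assigned about one sixth of the loss. For $\theta_1=0.7$ one finds $\mu\approx0.0517$, and the gradient loop converges to

$$\theta^*\approx(0.767,\ 0.945,\ 1.049,\ 0.945,\ 1.049,\ 0.945)^T,$$

while the attitude error tends to zero.

### Discussion

These results are consistent with Reference [3]. Its convergence theorem assumes FE, and its six-wheel simulations use complete wheel failures and step changes of reference, which lie outside the small-fault setting. Equation (17) shows that, in the present model, this array can reach the threshold only through motion of the estimate.

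For six wheels the limitation can be removed by geometry. Five axes of a pyramid determine its cone, so tilting the sixth off that cone gives $k=0$. For seven or more wheels, $k\ge1$ for every geometry and gain. Excitation that does not vanish with the fault then requires another mechanism, such as the null-space injection of Reference [6].

The constants in Theorem 1(b) depend on the maneuver and are not estimated here. The all-time bound of order $\epsilon^{2k}$ is proved only for diagonal gains, and Theorem 4 is only a lower bound on the learning time. An active projection, such as clipping the estimates at one, can break Eq. (24) and is not covered.

## Conclusion

This work determined the excitation that a small RW fault produces under adaptive pseudo-inverse allocation, starting from exact tracking and without noise, saturation or active projection. For visible faults and generic maneuvers, the eigenvalues of the data matrix in the gradient loop scale as even powers of the fault size. For a scalar gain, their multiplicities are set by the Hilbert function of the spin axes. With a diagonal gain and depth $k\ge1$, the smallest fault that activates ICL has order $\bar\lambda^{1/(2k)}$. Below that size, with a scalar gain and a persistently exciting maneuver, tracking succeeds while the health estimate converges to an explicit and generally incorrect value. The effects of measurement noise and of an active projection on these orders remain to be determined.
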